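# A short convergence proof for the neural network approach to portfolio optimization without dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Staden, Forsyth and Li (2023) state that the in-sample value of a neural network investment strategy converges in probability to the optimal value, as the training set and the network grow together. We give a short proof with the same growth rates, unbounded weights and arbitrary serial dependence of returns. The uniform law of large numbers, which the original argument takes from the literature, is proved in full and without VC dimension. The key observation is that, up to rounding, the terminal wealths on the training paths are reproduced by a solution of a Lagrange system involving no more paths than the network has parameters. The original statement needs one correction, since it can fail when the auxiliary variable in the objective escapes to infinity. We give a counterexample, show that this is the only way it can fail, and exclude it for every example in the original paper.

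## 1 Introduction

This paper concerns the numerical solution of multi-period investment problems of the form

$$
\inf_{\xi\in\mathbb R}\ \inf_{p}\ E\Big[F\big(W(T),\xi\big)+G\big(W(T),E[W(T)],w_0,\xi\big)\Big], \tag{1.1}
$$

where $p$ is a feedback strategy, $W(T)$ is the resulting terminal wealth and $\xi$ is an auxiliary variable. Expected utility, mean-variance, mean-semi-variance and mean-CVaR problems are all of this type.

Van Staden, Forsyth and Li (2023), cited below as SFL, replace $p$ by one neural network (NN) and the expectations by averages over $n$ paths. Their main result, Theorem 4.2, asserts that the resulting value converges to (1.1) when the width of the NN grows as $o(n^{1/4})$ for one hidden layer, or as $o(n^{1/6})$ for several. Our numbering and comments refer to the 2023 version of that paper; a later version is Van Staden et al. (2024).

Three features of the existing analysis motivate a new proof.

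- The hard step is a law of large numbers that is uniform over unbounded weights. For it, SFL refer to the steps of Tsang and Wong (2020). They also use universal approximation theorems (Hornik et al., 1989; Kratsios and Bilokopytov, 2020) and a separate Lipschitz approximation argument for $G$. Chen and Dang (2026) extend the overall scheme to discontinuous controls, with $\xi$ restricted to a compact set.

- The standard route to such a law is long. Khovanskii's bound on numbers of solutions gives a bound on connected components. An argument of Warren (1968) converts this into a bound on sign patterns, and hence on VC dimension (Karpinski and Macintyre, 1997). A further combinatorial theorem gives covering numbers, to which symmetrization applies. See Anthony and Bartlett (1999).

- Some estimate of capacity is needed, because large NNs can learn the future of the training paths (Reppen and Soner, 2020). The general o-minimality theorem of Kratsios et al. (2026) allows unbounded weights, but concerns a fixed architecture.

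Our contributions are the following.

(i) We pass directly from a count of solutions to a cover of the wealth vectors, by one application of the Lagrange multiplier rule. Component bounds, sign patterns, VC dimension and the conversion to covering numbers all drop out. The count we need is a special case of Khovanskii's theorem with a half-page proof, which we include.

(ii) We treat the objective as a continuous function of the law of terminal wealth. This handles $F$ and $G$ together and does not require an optimal control. No theorem about NNs is quoted. Beyond elementary analysis and probability, we use only Sard's theorem, Bézout's inequality and the fact that a compact curve is a union of circles.

(iii) We show that the theorem as printed in SFL is false for some objectives (Remark 4.1). We prove its conclusion under a condition on $\xi$ that is necessary as well as sufficient, so no true instance is lost.

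Several ideas are borrowed. The proof of Lemma A.2 is Khovanskii's (1991) Rolle argument; Lotz and Natarajan (2026) give a self-contained account of the general case. The use of generic levels to limit the number of active constraints, and of extra unknowns for node values, appears in the VC literature cited above. Counting grid cubes through their faces goes back to Vitushkin (see Friedland and Yomdin, 2013), and distance from a generic point is a standard device of Morse theory. Zhang and Kileel (2023) derive generalization bounds from covers of polynomial images. The Stone–Weierstrass approach to Lemma A.1 is classical (Hornik et al., 1989), as are symmetrization and the maximal inequality in Lemma A.4 (Massart, 2000).

Sections 2 and 3 set out the problem and the method. Section 4 states the results, and Section 5 concludes. The proofs are in Appendix A.

## 2 Problem formulation

There are $N_a$ assets and $N_{rb}$ rebalancing times $t_m=mT/N_{rb}$, $0\le m<N_{rb}$. The random vector $Y_m\in\mathbb R^{N_a}$ contains the gross returns over $[t_m,t_{m+1}]$. Dependence within the path $Y=(Y_m)_m$ is unrestricted.

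Let $\mathcal Z\subset\mathbb R^{N_a}$ be the probability simplex and let $\mathcal D=[0,T]\times[0,w_{\max}]$. A control is a continuous map $p:\mathcal D\to\mathcal Z$. Given initial wealth $w_0$ and deterministic contributions $q_m$, with $q_{N_{rb}}=0$, wealth evolves by

$$
W_0=w_0+q_0,\qquad W_{m+1}=W_m\,\big\langle p(t_m,W_m),Y_m\big\rangle+q_{m+1},\qquad W(T)=W_{N_{rb}}. \tag{2.1}
$$

Under Assumption 3.1 below, wealth stays in $[0,w_{\max}]$ (see Lemma A.1). We write $\mu_p$ for the law of $W(T)$.

### 2.1 Investment objectives

Throughout, as in SFL, the functions $F$ and $G$ are continuous, and convex in $\xi$. For a probability measure $\mu$ on $[0,w_{\max}]$ with mean $\bar\mu$, put

$$
\Phi(\mu,\xi)=\int\big[F(w,\xi)+G(w,\bar\mu,w_0,\xi)\big]\,\mu(dw).
$$

The value of (1.1) is then

$$
V=\inf_{\xi\in\mathbb R}\ \inf_{p\in C(\mathcal D,\mathcal Z)}\Phi(\mu_p,\xi). \tag{2.2}
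$$

## 3 Neural network approach

### 3.1 Step 1: NN approximation to control

The NN $f_n(\cdot\,;\theta)$ has input $(t,w)$, a fixed number $L\ge1$ of fully connected hidden layers of width $h=h(n)$, and a softmax output in $\mathcal Z$. The hidden activation is $\sigma(y)=1/(1+e^{-y})$. The weights and biases form an unconstrained vector $\theta\in\mathbb R^\nu$, where

$$
\nu=\nu(n)=3h+(L-1)h(h+1)+N_a(h+1). \tag{3.1}
$$

The formula for $f_n$ makes sense for all real inputs, so (2.1) with $p=f_n(\cdot\,;\theta)$ is always defined.

**Assumption 3.1** (Width and bounded wealth). We have $h(n)\to\infty$. For each NN control and each $m$, $0\le W_m\le w_{\max}$ almost surely.

Writing $\mu_\theta$ for the law of terminal wealth under $f_n(\cdot\,;\theta)$, set

$$
V_n=\inf_{\xi\in\mathbb R}\ \inf_{\theta\in\mathbb R^\nu}\Phi(\mu_\theta,\xi). \tag{3.2}
$$

### 3.2 Step 2: Computational estimate of the optimal control

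**Assumption 3.2** (Training data). The paths $Y^{(1)},\dots,Y^{(n)}$ are independent copies of $Y$. The width satisfies $h=o(n^{1/4})$ if $L=1$, and $h=o(n^{1/6})$ if $L>1$.

By (3.1), in both cases

$$
\nu^2h^2=o(n). \tag{3.3}
$$

Let $W^{(j)}(T;\theta)$ be the terminal wealth on path $j$, and let $\hat\mu_\theta$ be the empirical law of these $n$ numbers. The training problem of SFL has value

$$
\hat V_n=\inf_{\xi\in\mathbb R}\ \inf_{\theta\in\mathbb R^\nu}\Phi(\hat\mu_\theta,\xi). \tag{3.4}
$$

**Remark 3.1** (Comparison of hypotheses). Both assumptions are among those of SFL. They also assume that an optimal control exists and that (3.4) is attained, which we do not need. We drop their requirement that $h(n)$ be strictly increasing, since no integer sequence of order $o(n^{1/4})$ satisfies it.

## 4 Convergence analysis

For $0<R\le\infty$, let $V^R$, $V_n^R$ and $\hat V_n^R$ be the infima (2.2), (3.2) and (3.4) restricted to real $\xi$ with $|\xi|\le R$. The choice $R=\infty$ gives the original quantities. The first theorem justifies Step 1.

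**Theorem 4.1** (Validity of NN approximation). *Under Assumption 3.1, $V_n^R\to V^R$ for every $0<R\le\infty$. In particular, $V_n\to V$.*

*Proof.* See Appendix A.2. ∎

The second theorem justifies Step 2. Like the statement of SFL, it presupposes that $V$ is finite.

**Theorem 4.2** (Validity of computational estimate). *Under Assumptions 3.1 and 3.2, $\hat V_n^R\to V^R$ in probability for every finite $R$. Moreover,*

$$
\hat V_n\longrightarrow V\quad\text{in probability} \tag{4.1}
$$

*if and only if large values of $\xi$ bring no lasting gain, in the sense that*

$$
\lim_{R\to\infty}\ \limsup_{n\to\infty}\ \mathbb P\big(\hat V_n^R-\hat V_n>\epsilon\big)=0\qquad\text{for all }\epsilon>0. \tag{4.2}
$$

*In particular, (4.1) holds in each of the following cases.*

*(a) The functions $\Phi(\cdot,\xi)$, $\xi\in\mathbb R$, are equicontinuous for weak convergence, as happens when $\xi$ is absent.*

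*(b) For each $\mu$ in the weak closure of $\{\mu_p\}$, the minimizers of $\Phi(\mu,\cdot)$ form a nonempty bounded set, for instance a single point.*

*(c) Problem (3.4) has minimizers whose components $\hat\xi_n$ are bounded in probability.*

*Proof.* See Appendix A.3. ∎

Case (a) covers continuous utilities, both quadratic target objectives, mean-variance and mean-semi-variance. For mean-CVaR at level $\alpha\in(0,1)$, we have $G=0$ and

$$
F(w,\xi)=-\rho w-\xi+\alpha^{-1}\max(\xi-w,0).
$$

This tends to $+\infty$ as $|\xi|\to\infty$, uniformly in $w\in[0,w_{\max}]$, so case (b) applies. Thus every example in SFL is covered without a further hypothesis.

**Remark 4.1** (A condition on $\xi$ is unavoidable). SFL state (4.1) without (4.2). Take one period, $w_0=1$ and no contributions, and give all assets the same gross return, uniform on $[1/2,3/2]$. Let

$$
F=0,\qquad G(w,\bar w,w_0,\xi)=\big((\bar w-1)\xi-1\big)^2 .
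$$

These functions are continuous and convex in $\xi$. The true mean is $1$, so every pair $(p,\xi)$ is optimal and $V=1$. The sample mean $\bar w_n$ almost surely differs from $1$. Hence $\hat V_n=0$, attained at $\xi=1/(\bar w_n-1)$, and (4.1) fails.

The gap is in Lemmas A.8 and A.9 of SFL, which claim uniformity over all $\xi\in\mathbb R$. Their proof of Theorem 4.1 also takes convexity to imply a unique minimizer in $\xi$. Objectives that have this property for every wealth distribution fall under case (b).

## 5 Conclusion

The convergence of the NN approach rests on one count. Up to rounding, the NN produces at most $\exp O(\nu\log n+\nu^2h^2)$ wealth vectors on $n$ paths. The growth conditions of SFL make this $e^{o(n)}$, and the rest follows from symmetrization and continuity. We do not know whether the exponents $1/4$ and $1/6$ are sharp. In this proof they come from the factor $2^{k^2}$ in Lemma A.2.

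## Appendix A: Technical details and analytical results

### A.1 Conventions and standard results

For a smooth map $g$, a solution of $g(z)=c$ is *regular* if $Dg(z)$ is onto. The value $c$ is regular if all its solutions are. We use three textbook facts.

- **Sard's theorem.** Almost every point of $\mathbb R^d$ is a regular value of a given $C^\infty$ map from a manifold to $\mathbb R^d$ (Milnor, 1965, §§2–3).
- **Curves.** A compact smooth one-dimensional manifold without boundary is a finite disjoint union of circles (Milnor, 1965, Appendix).
- **Bézout's inequality.** The number of regular solutions of $d$ polynomial equations in $d$ real unknowns is at most the product of their degrees (Bochnak et al., 1998, §11.5).

Let $\mathcal M$ be the weakly compact space of probability measures on $[0,w_{\max}]$. By the Weierstrass approximation theorem, its topology is given by the metric

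$$
\operatorname{dist}(\mu,\mu')=\sum_{r\ge1}2^{-r}\Big|\int (w/w_{\max})^r\,(\mu-\mu')(dw)\Big| .
$$

The function $\Phi$ is continuous on $\mathcal M\times\mathbb R$, because its integrands converge uniformly along any convergent sequence $(\mu_i,\xi_i)$.

On each path, wealth is a $C^\infty$ function of $\theta$. Applying Assumption 3.1 to rational $\theta$ therefore shows that, almost surely, its bounds hold for all $\theta$ at once. Suprema and infima over $(\theta,\xi)$ may likewise be taken over countable dense sets, and so are measurable. Constants in $O(\cdot)$ depend only on $L$, $N_a$ and $N_{rb}$.

### A.2 Proof of Theorem 4.1

**Lemma A.1** (Approximation of wealth laws). *Under Assumption 3.1, every $p\in C(\mathcal D,\mathcal Z)$ keeps wealth in $[0,w_{\max}]$ almost surely, and $\mu_{\theta_n}\to\mu_p$ for some $\theta_n\in\mathbb R^{\nu(n)}$.*

*Proof.* For a linear form $\ell$ on $\mathbb R^2$, we have $e^c\sigma(\ell-c)\to e^\ell$ uniformly on $\mathcal D$ as $c\to\infty$. The functions $e^\ell$ span a dense subspace of $C(\mathcal D)$ by the Stone–Weierstrass theorem. Hence NNs with one hidden layer and affine output are dense in $C(\mathcal D,\mathbb R^{N_a})$. The same holds for $L$ layers, since an extra layer can imitate the identity: $(4\sigma(\eta y)-2)/\eta\to y$ uniformly on $[0,1]$ as $\eta\to0$.

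The softmax of the continuous map $(\log(p_i+\eta))_i$ has components $(p_i+\eta)/(1+N_a\eta)$, which tend uniformly to $p_i$ as $\eta\downarrow0$. Unused nodes can be given zero weights, and $h(n)\to\infty$. So there are $\theta_n$ with $f_n(\cdot\,;\theta_n)\to p$ uniformly on $\mathcal D$.

By induction on $m$ in (2.1), the wealth $W_m$ under $\theta_n$ converges almost surely to the wealth under $p$, which therefore lies in $[0,w_{\max}]$. The case $m=N_{rb}$ gives $\mu_{\theta_n}\to\mu_p$. ∎

**Proof of Theorem 4.1.** Every NN is a control, so $V_n^R\ge V^R$. For every $p$ and $|\xi|\le R$, Lemma A.1 gives

$$
\limsup_n V_n^R\le\lim_n\Phi(\mu_{\theta_n},\xi)=\Phi(\mu_p,\xi).
$$

Take the infimum over $p$ and $\xi$. ∎

### A.3 Proof of Theorem 4.2

A *program* is a finite list of steps. Each step applies one of $+,-,\times,\div,\exp$ to inputs, constants or earlier results, and no divisor vanishes for any input. The *length* of a program is the number of inputs plus the number of steps.

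**Lemma A.2** (Khovanskii's count). *Let $\Lambda:\mathbb R^r\to\mathbb R^r$ be computed by a program of length $s$ with $k$ exponentials. Then each regular value of $\Lambda$ has at most $2^{s+1+k^2}(s+1)^k$ preimages.*

*Proof.* Take any $M\ge1$ of the preimages. Introduce an unknown for each input and each step, and write each step as one of

$$
z-(x\pm y)=0,\qquad z-xy=0,\qquad zy-x=0,\qquad ze^{-x}=1 .
$$

Add the $r$ linear equations that prescribe the output. The Jacobian of the step equations with respect to the step unknowns is triangular with nonzero diagonal. Eliminating those unknowns recovers $\Lambda$, so the $M$ preimages give regular solutions of this system.

Add one more unknown, and the equation of a sphere about the origin in all $d=s+1$ unknowns. If the radius is large, each of the $M$ solutions extends to one with nonzero new coordinate, and this solution is again regular. We now have a system $g=c$ on $\mathbb R^d$ with at least $M$ regular solutions. Its $k$ exponential equations aside, all equations are polynomial of degree at most $2$.

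Since the differential of $ze^{-x}$ is $e^{-x}(dz-z\,dx)$, each row of $Dg$ is a positive function times a row of polynomials. Let $S$ be the sum of the degrees of these rows; initially $S\le d$. Then $\det Dg$ is a positive function times a polynomial $P$ of degree at most $S$.

We show how to replace one exponential equation, say $g_1=c_1$, by a polynomial one. Regular solutions survive small changes of $c$, by the inverse function theorem. By Sard's theorem we may thus assume that $c$ is a regular value of $g$ and that $(c_2,\dots,c_d)$ is a regular value of $(g_2,\dots,g_d)$. The last $d-1$ equations include the sphere, so they define a finite union $\Gamma$ of circles.

The cofactors of the first row of $Dg$ form a nowhere vanishing tangent field on $\Gamma$, and the derivative of $g_1$ along it is $\det Dg$. The zeros of $g_1-c_1$ on $\Gamma$ are therefore simple and finite in number, and the sign of $P$ alternates from one zero to the next around each circle. This gives at least $M$ disjoint open arcs, on each of which $P$ takes every value near $0$. By Sard's theorem, choose such a value $c_1'$ that is regular for $P|_\Gamma$. Replacing $g_1=c_1$ by $P=c_1'$ leaves at least $M$ regular solutions and at most doubles $S$.

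After $k$ replacements the system is polynomial, and the $k$ new equations have degree at most $2^kd$. Bézout's inequality gives $M\le2^d(2^kd)^k$. ∎

The next lemma is the central step. Put

$$
x_j(\theta)=W^{(j)}(T;\theta)/w_{\max},\qquad x=(x_1,\dots,x_n):\mathbb R^\nu\to\mathbb R^n .
$$

**Lemma A.3** (Number of wealth vectors). *Fix paths for which $x(\mathbb R^\nu)\subseteq[0,1]^n$. There is a set of at most $N$ points of $[0,1]^n$ such that every $x(\theta)$ is within $1/n$ of one of them in the maximum norm. Here $N$ does not depend on the paths, and*

$$
\log N=O\big(\nu\log(2n)+\nu^2h^2\big).
$$

*Proof.* For $I\subseteq\{1,\dots,n\}$, let $x_I=(x_j)_{j\in I}$ and define a map from $\mathbb R^\nu\times\mathbb R^I$ to itself by

$$
\Lambda_I(\theta,\lambda)=\Big(\theta+\sum_{j\in I}\lambda_j\nabla x_j(\theta),\ x_I(\theta)\Big).
$$

Choose $a\in\mathbb R^\nu$ and $u\in\mathbb R^n$ so that, for every $I$ and every $c\in u_I+n^{-1}\mathbb Z^I$, the value $c$ is regular for $x_I$ and $(a,c)$ is regular for $\Lambda_I$. These are countably many conditions, and by Sard's theorem each holds for almost every $(a,u)$.

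For each closed cube $Q$ of the grid $u+n^{-1}\mathbb Z^n$ that meets $x(\mathbb R^\nu)$, let $\theta_Q$ be a point of the closed set $x^{-1}(Q)$ nearest to $a$. Every $x(\theta)$ is within $1/n$ of some $x(\theta_Q)$, so it suffices to count the points $\theta_Q$.

Let $I$ consist of those $j$ for which $x_j(\theta_Q)$ is an endpoint of the $j$th side of $Q$, and let $c=x_I(\theta_Q)$. Since $c$ is regular, the gradients $\nabla x_j(\theta_Q)$, $j\in I$, are linearly independent. In particular $|I|\le\nu$. The other constraints are slack, so $\theta_Q$ locally minimizes $\frac12|\theta-a|^2$ subject to $x_I=c$. The Lagrange multiplier rule gives $\lambda$ with

$$
\Lambda_I(\theta_Q,\lambda)=(a,c). \tag{A.1}
$$

Each coordinate has at most $n+1$ grid levels in $[0,1]$. Hence at most $(1+n(n+1))^\nu\le(2n)^{2\nu}$ pairs $(I,c)$ occur.

It remains to count the solutions of (A.1) for one pair. By (2.1), $x_j$ is computed from $N_{rb}$ passes through the NN, in $O(\nu)$ steps of which $O(h)$ are exponentials. Differentiating step by step computes one partial derivative in $O(\nu)$ further steps, with no new exponentials or divisors. The map $\Lambda_I$ involves at most $\nu$ functions $x_j$, each with $\nu$ partial derivatives. So Lemma A.2 applies with $s=O(\nu^3)$ and $k=O(\nu h)$. Since $\nu=O(h^2)$, it bounds the number of solutions by $\exp O(\nu^2h^2)$. ∎

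**Lemma A.4** (Uniform law of large numbers). *Under Assumptions 3.1 and 3.2, $\Delta_n=\sup_{\theta\in\mathbb R^\nu}\operatorname{dist}(\hat\mu_\theta,\mu_\theta)$ satisfies $E\Delta_n\to0$.*

*Proof.* Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, independent of the paths. For a fixed set of at most $N$ vectors $v\in[0,1]^n$ and $t>0$, Jensen's inequality and $\cosh y\le e^{y^2/2}$ give

$$
\exp\big(t\,E\max_v|\langle\varepsilon,v\rangle|\big)\le2Ne^{nt^2/2}.
$$

Optimizing over $t$ yields $E\max_v|\langle\varepsilon,v\rangle|\le\sqrt{2n\log(2N)}$.

For each integer $r\ge1$, we then have

$$
E\sup_\theta\Big|\frac1n\sum_{j}\big(x_j(\theta)^r-E[x_j(\theta)^r]\big)\Big|
\le2E\sup_\theta\Big|\frac1n\sum_j\varepsilon_jx_j(\theta)^r\Big|
\le\frac{2r}n+2\sqrt{\frac{2\log(2N)}n}.
$$

For the first inequality, use Jensen's inequality to replace the inner expectations by an independent copy of the sample. Multiplying the $j$th difference by $\varepsilon_j$ does not change the joint law, and the triangle inequality separates the two samples. For the second inequality, condition on the paths and apply the preceding bound to the coordinatewise $r$th powers of the points in Lemma A.3. The rounding error is at most $r/n$, because $y\mapsto y^r$ is $r$-Lipschitz on $[0,1]$.

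Summing with weights $2^{-r}$ gives

$$
E\Delta_n\le\frac4n+2\sqrt{\frac{2\log(2N)}n}.
$$

By (3.3), $\nu^2h^2=o(n)$ and $\nu=o(\sqrt n)$, so $\log N=o(n)$. ∎

**Proof of Theorem 4.2.** For finite $R$, the function $\Phi$ is uniformly continuous on the compact set $\mathcal M\times[-R,R]$. Let $\omega_R$ be its modulus of continuity in the first argument, uniformly over $|\xi|\le R$. By Lemma A.4,

$$
|\hat V_n^R-V_n^R|\le\omega_R(\Delta_n)\longrightarrow0\quad\text{in probability}. \tag{A.2}
$$

With Theorem 4.1, this gives $\hat V_n^R\to V^R$ in probability.

Fix $\epsilon>0$. Since $V^R\downarrow V$ as $R\to\infty$, every sufficiently large $R$ satisfies $\mathbb P(|\hat V_n^R-V|>\epsilon)\to0$. For such $R$, the quantities $V-\hat V_n$ and $\hat V_n^R-\hat V_n\ge0$ differ by at most $\epsilon$ with probability tending to one. Hence (4.1) and (4.2) are equivalent.

In case (a), equicontinuity is uniform because $\mathcal M$ is compact. So (A.2) also holds for $R=\infty$, and Theorem 4.1 gives (4.1).

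In case (b), let $\mathcal K\subseteq\mathcal M$ be the closure of $\{\mu_p\}$. A convex function on $\mathbb R$ with a nonempty bounded set of minimizers tends to $+\infty$ in both directions. Hence the open sets

$$
O_R=\big\{\mu:\ \min\{\Phi(\mu,-R),\Phi(\mu,R)\}>\Phi(\mu,0)\big\}
$$

cover $\mathcal K$, and by convexity they increase with $R$. By compactness, one $O_R$ contains the $\eta$-neighborhood of $\mathcal K$ for some $\eta>0$. When $\Delta_n<\eta$, every $\hat\mu_\theta$ lies in $O_R$. Convexity then makes every $|\xi|\ge R$ worse than $\xi=0$, so $\hat V_n=\hat V_n^R$. This gives (4.2).

In case (c), $\mathbb P(\hat V_n^R>\hat V_n)\le\mathbb P(|\hat\xi_n|>R)$, which again gives (4.2). ∎
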